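# Square-Root Bounds for Non-Preemptive Scheduling of Jobs with Arrivals and Randomly Decaying Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master, Chan and Bambos studied non-preemptive scheduling on $N$ servers when service times are random and job values decay deterministically. They left job arrivals and random decay open. We treat both, with arbitrary correlation across jobs and time. We assume a simulator that also reports each job's expected reward if it is started now.

Suppose the service times are stochastically dominated by one distribution of bounded mean. For each fixed $\epsilon$ we give a policy that loses at most a fraction $O(\sqrt{\log(2N)/N})+O(\epsilon)$ of the optimal adaptive reward. Its running time is polynomial in the number of jobs, the horizon, and a known bound on the ratio of the largest value to the optimal reward. If service takes one slot and values fall by at most a fraction $1/w$ per slot, the loss is at most $2/\sqrt{Nw}+O(\epsilon)$. The case $w=1$ allows arbitrary decay.

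This last order cannot be improved. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time policy loses $\Omega(1/\sqrt{Nw})$ on some instances, even without arrivals.

## 1. Introduction

After a mass casualty incident, a hospital must decide whom to treat next while the benefit of treatment falls with delay. Master, Chan and Bambos (2016) model this with $J$ jobs and $N$ identical servers. Job $j$ has a random service time $\sigma_j$, cannot be interrupted, and has a known non-increasing value curve. They show that the greedy policy is a $2$-approximation when service times are identically distributed, and that this is tight. Their guarantees weaken as the service times become heterogeneous.

Their conclusion raises two extensions that their proofs do not cover: jobs may arrive over time, and values may decay at random. Both matter in triage. Patients come in waves, their condition is observed as it changes, and a shared exposure can make many of them deteriorate together. Such common shocks do not average out in a large system.

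We ask how much of the optimal reward an efficient policy must give up in this setting. Two parameters turn out to matter. One is the number of servers $N$. The other measures how soft the deadlines are: values are *$w$-soft* if they lose at most a fraction $1/w$ per slot. Our policies have three parts.

1. A **greedy reserve** runs a fractional greedy policy on a small share of the servers. Because values decay, the best reward that it passes over bounds the cost of overloading the other servers.
2. A **nested greedy plan** starts fractions of jobs while their reward exceeds a price. Each pass estimates its prices by simulating the previous pass. Thanks to the reserve, the number of passes does not depend on the number of jobs, the horizon, or the range of the values.
3. A **dispatch rule** turns the fractional plan into a schedule.

Under the assumptions of Section 2.1, we prove the following. Each algorithmic bound holds up to an arbitrarily small additional loss.

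- For service times dominated by a distribution of bounded mean, a polynomial-time policy loses at most a fraction $(1+\sqrt{\ln N})/\sqrt N$ of the optimum.
- For service times at most $\kappa$ and $w$-soft values, the loss is at most $2\kappa/\sqrt{Nw}+4\kappa(\kappa-1)/w$. Slow decay therefore gives near-optimality even on one server.
- For all fixed integers $N$ and $w$, no polynomial-time policy guarantees a loss of at most $c/\sqrt{Nw}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $c>0$ is an absolute constant, and the hard instances have unit service times.

For unit service times, the price of efficient computation is thus $\Theta(1/\sqrt{Nw})$. The quantity $Nw$ is the number of jobs that the system can serve on the time scale of the decay. The polynomials in our running times have high degree, so these results describe what is achievable and do not give a practical rule.

Section 2 sets up the model and a relaxation. Section 3 gives the policies and their guarantees, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the appendices.

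### 1.1. Literature Review

Clearing models of triage were studied by Argon, Ziya and Righter (2008). Myopic guarantees for decaying values appear in Chan and Farias (2009) for preemptive service, and in Chan and Bambos (2009) and Master, Chan and Bambos (2016) for non-preemptive service.

The approximation results for random decay that we know of concern jobs that leave independently. For unit service and geometric lifetimes, Cygan et al. (2013) obtain a fraction $0.709$ of the optimum, and Segev (2022) gives a quasi-polynomial approximation scheme. Xu, Ghuge and Perez-Salazar (2024) obtain $0.316$ for general service and lifetime distributions. These are single-server results, and within their models they are stronger than our bounds at $N=1$. They do not cover arrivals, advance warnings, or common shocks.

Our relaxation is a multistage stochastic linear program. Swamy and Shmoys (2005) treat a fixed number of stages. The idea of handling many stages by a shallow recursion of simulations is due to Chen and Goldberg (2018) for optimal stopping, and to Cetin, Chen and Goldberg (2025) and Zhang and Jaillet (2025) for multistage programs. We use that idea.

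The closest result is that of Cetin, Chen and Goldberg. For normalized packing problems with sparse columns and horizon $T$, they obtain additive error $\epsilon T$, at a much smaller cost per decision than ours. That error can exceed the entire optimal reward when values span many orders of magnitude. Our guarantee is multiplicative. The new ingredient is the exact penalty of Proposition 2, which relies on decay. Raising variables against steep congestion prices follows packing algorithms such as those of Luby and Nisan (1993) and Garg and Könemann (2007).

The dispatch rules use established arguments. Scaled random requests were used for reusable resources by Feng, Niazadeh and Saberi (2022). Aminian, Niazadeh and Nuti (2026) remove the logarithm from their bound. In our setting, a job's requests at different times are mutually exclusive, and we keep the logarithm. We also use the Poisson bound of Yan (2011) and the second-moment argument of Kingman (1962).

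Papadimitriou et al. (2021) proved hardness of approximation against the optimal online policy for matching. Barman et al. (2020) found a square-root hardness gap for multi-coverage under the Unique Games Conjecture. Our reduction starts from Petrank (1994). Its particular difficulty is that a decaying job can always be served early, so idle capacity can repair future congestion.

## 2. Model Formulation

### 2.1. System Dynamics and Assumptions

Time is slotted, $t=1,2,\dots$. At the start of slot $t$ the scheduler observes $\xi_t$. The *environment* $\xi=(\xi_1,\xi_2,\dots)$ is an arbitrary stochastic process that is not affected by the schedule. Write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$.

Job $j\in\{1,\dots,J\}$ arrives at a stopping time $a_j$ of the environment, possibly infinite. For $t\ge a_j$ it has a value $v_j(t)\in[0,1]$. This value is determined by $\xi_1,\dots,\xi_t$ and is non-increasing in $t$ on every path. For $w\ge1$, values are **$w$-soft** if
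$$v_j(t+1)\ge(1-1/w)\,v_j(t)\qquad(t\ge a_j).$$
All values are $1$-soft.

The service times $\sigma_j\in\{1,2,\dots\}$ are independent of each other and of $\xi$, and are learned only by serving the jobs. Their tails $G_j(d)=\mathbb P(\sigma_j>d)$ are known. A job started in slot $t\ge a_j$ occupies one of $N$ servers in slots $t,\dots,t+\sigma_j-1$ and earns $v_j(t+\sigma_j)$. Its *index* is
$$r_j(t)=\mathbb E_t[v_j(t+\sigma_j)]\quad(t\ge a_j),\qquad r_j(t)=0\quad(t<a_j).$$
The greedy policy always starts a waiting job of largest index.

A policy may idle, randomize, and use everything observed so far. Let $V^\pi$ be its expected total reward, and let $V^*=\sup_\pi V^\pi$. Fix $\epsilon\in(0,1/10]$. We assume the following throughout.

**(A1) Simulator.** Given a history $\xi_1,\dots,\xi_t$, one call returns the indices $r_j(t)$ and a fresh sample of $\xi_{t+1}$. Running time counts calls and arithmetic operations.

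**(A2) Service times.** We know an integer $D\ge\sum_{d\ge0}\max_jG_j(d)$.

**(A3) Scale and horizon.** We know $B\ge1$ with $V^*\ge1/B$. We also know $T$ such that every job that arrives does so by slot $T$ and has $v_j(T+1)\le\epsilon/(JB)$.

The sum in (A2) is the mean of the smallest distribution that dominates every service time. It equals the common mean in the identically distributed case, and it is never more than $\mathbb E[\max_j\sigma_j]$. Assumption (A3) ensures that the optimum does not rest on events too rare to sample. If values are survival probabilities and at least one survivor can be expected, then $B=1$ is valid. "Polynomial time" means polynomial in $J$, $T$ and $B$.

### 2.2. Preliminary Mathematical Results

A *plan* is an array $x_{jt}\in[0,1]$, for $j\le J$ and $t\le T$. Each $x_{jt}$ is a function of $\xi_1,\dots,\xi_t$ and of a random seed, and it vanishes for $t<a_j$. The seed is independent of $\xi$ and of the service times. Put
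$$\bar x_{jt}=\sum_{s\le t}x_{js},\qquad \operatorname{val}(x)=\mathbb E\sum_{j,t}r_j(t)x_{jt}.$$
A plan is *feasible* if, almost surely, for all $j$ and all $u\le T$,
$$\bar x_{ju}\le1,\qquad \sum_j\sum_{t\le u}G_j(u-t)\,x_{jt}\le N.\tag{1}$$
The second sum is the *load* in slot $u$. It cannot increase after slot $T$, so its bound holds for all $u$. These constraints average over the service times, but they must hold on each path of the environment. Let $L^*$ be the supremum of $\operatorname{val}$ over feasible plans.

**Proposition 1.** $L^*\ge(1-\epsilon)V^*\ge 1/(2B)$.

This linear program has variables for every history of the environment. We will compute a plan only along the history that occurs.

## 3. Policies and Performance Guarantees

Two examples show why the greedy policy is not enough. The first scales up the tight example of Master, Chan and Bambos.

**Example 1 (servers and softness do not help greedy).** Let service take one slot, and let $2N\ell$ jobs be present at time 1. Half have value $1-\epsilon$ through time $\ell+1$. The others have value $1$ through time $2\ell+1$. After these times, values shrink by the factor $1-1/w$ per slot. Serving the first group first earns $(2-\epsilon)N\ell$. Greedy earns at most $N\ell+Nw$. For all $N$ and $w$, the ratio tends to $2-\epsilon$ as $\ell\to\infty$.

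**Example 2 (idling can help).** Take one server and two jobs with service time 2. In slot 2, a fair coin names one job. That job has value 1 through time 4, and the other has value 1 through time 6. Later values are zero. Waiting for the coin earns $2$, while any non-idling policy earns $3/2$. Under deterministic decay, idling is never needed.

### 3.1. The Greedy Reserve

Give each job one unit of mass. In each slot $t\le T$, scan the jobs of positive index in decreasing order of $r_j(t)$. Take their remaining mass until a total of $\epsilon N/D$ has been taken or none is left. Let $h_{jt}$ be the mass taken from job $j$. The plan $h$ is the *greedy reserve*. It depends on the environment alone. Define
$$g_t=\max\{r_j(t):\bar h_{jt}<1\},\qquad R_j(t)=\max_{t\le s\le T}r_j(s),$$
where an empty maximum is zero.

Write the constraints (1) as $A_ix\le b_i$, with coefficients $a_{ie}\in[0,1]$ for the entries $e=(j,t)$. Give each constraint a weight $\beta_i\ge0$.

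| Constraint $i$ | $A_ix$ | $b_i$ | $\beta_i$ |
|---|---|---|---|
| slot $u$ | load in slot $u$ | $N$ | $g_u$ |
| job $j$ by slot $u$ | $\bar x_{ju}$ | $1$ | $R_j(u)-R_j(u+1)$ |

The weights are functions of $\xi_1,\dots,\xi_T$. Let $\operatorname{Pen}(x)=\sum_i\beta_i(A_ix-b_i)^+$.

**Proposition 2.**

(a) *Any plan $x$ can be converted, slot by slot and in polynomial time, into a feasible plan $z$ with*
$$\operatorname{val}(z)\ge(1-\epsilon)\big(\operatorname{val}(x)-\mathbb E\operatorname{Pen}(x)\big).$$

(b) *Every feasible plan $x$ satisfies $\mathbb E\sum_i\beta_iA_ix\le(2D/\epsilon)L^*$.*

By (a), the weights are large enough to pay for any violation. By (b), their total cost exceeds the optimum by a factor that depends only on $D$ and $\epsilon$. Prices therefore need to be searched only over a bounded range relative to the weights.

### 3.2. The Nested Greedy Plan

Set
$$p=\Big\lceil\frac1\epsilon\ln\frac{2D}{\epsilon^2}\Big\rceil,\qquad K=1+\Big\lceil\frac{p+1}\epsilon\ln\frac1\epsilon\Big\rceil,\qquad s_k=\Big(1-\frac\epsilon{p+1}\Big)^{K-k}.$$
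Pass $k$ treats a fraction $s_k$ of each capacity as available. The *price* of entry $e$ at scale $s$ is
$$c_e(x;s)=\sum_ia_{ie}\,\beta_i\,\min\Big\{\frac{A_ix}{b_is},1\Big\}^p.$$

Order the entries by slot and then by job, and write $r_e=r_j(t)$ for $e=(j,t)$. We build plans $0=x^0\le x^1\le\dots\le x^K$. In slot $t$, after observing $\xi_t$, run passes $k=1,\dots,K$ in turn. Pass $k$ treats each entry $e$ of slot $t$ in order, as follows.

1. Draw $S$ independent continuations of the environment through slot $T$. On each one, continue passes $1,\dots,k-1$ from their current state with fresh randomness. This gives $S$ samples of $(\beta,x^{k-1})$.
2. For $y\in\{0,1/M,\dots,1\}$, let $\hat c_e(y)$ be the sample average of $c_e\big((x^k_{<e},\,y,\,x^{k-1}_{>e});s_k\big)$.
3. Let $x_e^k$ be the least grid point $y\ge x_e^{k-1}$ with $\hat c_e(y)\ge r_e$.

Such a point exists. At $y=1$, the job constraints alone contribute $R_j(t)\ge r_e$ in every sample. The integers $M$ and $S$ are polynomial in $JTBD/\epsilon$ and are specified in Appendix C. The *nested greedy plan* $z$ is obtained from $x^K$ by Proposition 2(a).

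**Theorem 1.** *Under (A1)–(A3), the nested greedy plan is feasible and satisfies*
$$\operatorname{val}(z)\ge(1-8\epsilon)L^*\ge(1-9\epsilon)V^*.$$
*It is computed online in total time $(JTBD/\epsilon)^{O(K)}$, where $K=O\big(\epsilon^{-2}\log(1/\epsilon)\log(D/\epsilon)\big)$.*

For fixed $\epsilon$, the time is polynomial when $D$ is bounded. It is quasi-polynomial when $D$ is polynomial in $JTB$.

### 3.3. Dispatch Rules

Choose a margin $\eta\in[0,1)$ and independent uniform variables $U_j\in[0,1)$. Job $j$ *requests* service in the first slot $\tau_j\le T$ with $(1-\eta)\bar z_{j\tau_j}>U_j$, if there is one. We use two rules.

1. The **loss rule** gives the free servers to the current slot's requests, in decreasing order of index. It discards the requests that remain.
2. The **queue rule** adds each request to a queue. Free servers then take queued jobs in decreasing order of $r_j(\tau_j)$.

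**Theorem 2.** *Assume (A1)–(A3). In each case below, a suitable margin and rule give a policy with $V^\pi\ge(1-9\epsilon)\,\gamma\,V^*$ and with the running time of Theorem 1.*

(a) *For arbitrary decay and any service times satisfying (A2),*
$$\gamma=\max\Big\{\frac14,\ 1-\frac{1+\sqrt{\ln N}}{\sqrt N}\Big\}.$$

(b) *For arbitrary decay and unit service times,*
$$\gamma=1-\frac{N^Ne^{-N}}{N!}\ge1-\frac1{\sqrt{2\pi N}}.$$

(c) *For $w$-soft values and service times at most an integer $\kappa$ (taking $D=\kappa$),*
$$\gamma=1-\frac{2\kappa}{\sqrt{Nw}}-\frac{4\kappa(\kappa-1)}w.$$

In case (a), the service distributions affect the running time but not the guarantee. In case (b), $\gamma$ equals $1-1/e$ for one server and is about $0.84$ for six. Example 1 holds greedy to $1/2$ for any number of servers.

## 4. Limits on Performance

The losses in Theorem 2 come from rounding a relaxation, so one might hope that another method avoids them. The next theorem shows that no efficient method avoids a loss of order $1/\sqrt{Nw}$.

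**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all fixed integers $N,w\ge1$. Consider instances with unit service times, all jobs present at time 1, $w$-soft values, and a polynomial-time simulator. It is NP-hard to distinguish*
$$V^*=J\qquad\text{from}\qquad V^*\le\Big(1-\frac{2c}{\sqrt{Nw}}\Big)J.$$
*The hard instances satisfy (A1)–(A3) with $B=D=1$ and $T=O(J+w\log(J/\epsilon))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy guarantees $V^\pi\ge(1-c/\sqrt{Nw})V^*$.*

For $w=1$, all values in these instances are zero or one. Theorems 2(c) and 3 together give the following.

**Corollary 1.** *Assume (A1)–(A3) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix integers $N,w\ge1$. For unit service times and $w$-soft values, the infimum of the relative losses that polynomial-time policies can guarantee lies between $c/\sqrt{Nw}$ and $2/\sqrt{Nw}$.*

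Table 1 collects the bounds. The lower bounds apply to every row because each class contains the unit-service instances.

**Table 1.** Worst-case relative loss in polynomial time, omitting $O(\epsilon)$. Lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Service times | Decay | Achievable | Unavoidable |
|---|---|---|---|
| unit | $w$-soft, $w\ge 1$ | $2/\sqrt{Nw}$ | $c/\sqrt{Nw}$ |
| at most a fixed $\kappa$ | $w$-soft, $w\ge N$ | $4\kappa^2/\sqrt{Nw}$ | $c/\sqrt{Nw}$ |
| (A2) with fixed $D$ | arbitrary | $(1+\sqrt{\ln N})/\sqrt N$ | $c/\sqrt N$ |

## 5. Conclusion

We have extended the decaying-value model to arrivals and to correlated random decay. With a simulator and bounded $D$, efficient policies approach the optimum as servers are added. For bounded service times, they also approach it as deadlines soften. For unit service times, we have determined the order of the unavoidable loss in both parameters.

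Three gaps remain. For general service times, our upper and lower bounds differ by a factor of order $\sqrt{\log N}$. When $D$ grows polynomially, our running time is only quasi-polynomial. Finally, the hard instances use correlation among jobs, so Theorem 3 says nothing about independent or deterministic decay.

## Appendix A. Preliminary Results

Good news can raise an index even though values never rise. The following lemma limits this effect.

**Lemma 1.** *For $a_j\le t\le s$ we have $\mathbb E_t\,r_j(s)\le r_j(t)$. For $a_j\le t\le T$ we have $\mathbb E_t\,R_j(t)\le(2D+2)\,r_j(t)$.*

*Proof.* The first claim follows from $v_j(s+\sigma_j)\le v_j(t+\sigma_j)$.

Since $\mathbb E\sigma_j\le D$, we have $\mathbb P(\sigma_j\le2D)\ge1/2$. Hence $\mathbb E_t\,v_j(t+2D)\le2r_j(t)$. For $s\ge t+2D$, we have $r_j(s)\le v_j(s)\le v_j(t+2D)$. Therefore
$$R_j(t)\le\sum_{s=t}^{t+2D-1}r_j(s)+v_j(t+2D).$$
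Applying $\mathbb E_t$ proves the second claim. ∎

*Proof of Proposition 1.* Fix a policy, and let $X_{jt}$ indicate that it starts job $j$ in slot $t$. Changing $\sigma_j$ changes nothing that is observed before $j$ starts. Thus $X_{jt}$ depends only on $\xi_1,\dots,\xi_t$, the policy's randomness, and the other service times.

It follows that $x_{jt}=\mathbb E[X_{jt}\mid\xi]$ defines a plan, and that for $u\ge t$,
$$\mathbb E[X_{jt}\mathbf 1\{\sigma_j>u-t\}\mid\xi]=G_j(u-t)\,x_{jt},\qquad \mathbb E[X_{jt}v_j(t+\sigma_j)]=\mathbb E[r_j(t)x_{jt}].$$
Each job starts at most once, and at most $N$ jobs are in service in any slot. So $x$ is feasible. Jobs started after slot $T$ earn at most $\epsilon/B\le\epsilon V^*$ in total. Hence $V^\pi\le L^*+\epsilon V^*$. ∎

## Appendix B. Proof of Proposition 2

The reserve takes mass at most $\epsilon N/D$ per slot. By (A2), its load is at most $\epsilon N$, so it is feasible.

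**Part (b).** If $g_t>0$, the reserve takes its full mass in slot $t$, all from jobs of index at least $g_t$. Consequently
$$\frac{\epsilon N}D\,\mathbb E\sum_tg_t\le\operatorname{val}(h)\le L^*.$$
For a feasible $x$, the slot constraints thus contribute at most $(D/\epsilon)L^*$. The job constraints contribute $\mathbb E\sum_{j,t}R_j(t)x_{jt}$, which is at most $(2D+2)L^*$ by Lemma 1. Finally, $2D+2\le D/\epsilon$.

**Part (a).** To *cap* a non-negative array $x$, replace each $x_{jt}$ by $\min\{\bar x_{jt},1\}-\min\{\bar x_{j,t-1},1\}$. Capping can be done online and never increases an entry.

*Step 1: job constraints.* Let $x'$ be $x$ capped, and put $o_{jt}=(\bar x_{jt}-1)^+$. Then $x_{jt}-x'_{jt}=o_{jt}-o_{j,t-1}\ge0$. The reward removed from job $j$ is at most
$$\sum_tR_j(t)(o_{jt}-o_{j,t-1})=\sum_u\big(R_j(u)-R_j(u+1)\big)\,o_{ju}.$$
This is job $j$'s share of $\operatorname{Pen}(x)$.

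*Step 2: slot constraints.* Call an entry $(j,t)$ *early* if $\bar h_{jt}<1$, and *late* otherwise. This is known in slot $t$. Write $x'=x^{\rm early}+x^{\rm late}$ accordingly.

For $u=1,\dots,T$, scale the entries of $x^{\rm early}$ in slot $u$ by the largest factor in $[0,1]$ for which the retained early entries have load at most $N$ in slot $u$. Such a factor exists, because the load carried over from earlier slots is at most the load in slot $u-1$. Call the result $x''$.

Since $G_j(0)=1$ and all retained entries are at most those of $x$, the mass removed in slot $u$ is at most $(A_ux-N)^+$. Every early entry of slot $u$ has index at most $g_u$. Together with Step 1, this gives
$$\operatorname{val}(x''+x^{\rm late})\ge\operatorname{val}(x)-\mathbb E\operatorname{Pen}(x).\tag{2}$$

*Step 3: replacing the late entries by the reserve.* Let $z$ be $(1-\epsilon)x''+h$ capped. Its load is at most $(1-\epsilon)N+\epsilon N$, so it is feasible.

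Put $y=(1-\epsilon)(x''+x^{\rm late})$ and $\Delta_{jt}=\bar z_{jt}-\bar y_{jt}$. Note that $\bar y_{jt}\le1$. If $(j,t)$ is early, then $\bar y_{jt}=(1-\epsilon)\bar x''_{jt}\le\bar z_{jt}$. If it is late, then $\bar z_{jt}=1$. In both cases $\Delta_{jt}\ge0$. Summation by parts gives
$$\sum_tr_j(t)(z_{jt}-y_{jt})=\sum_{t<T}\Delta_{jt}\big(r_j(t)-r_j(t+1)\big)+\Delta_{jT}\,r_j(T).$$
The variable $\Delta_{jt}$ vanishes before job $j$ arrives, and it depends only on $\xi_1,\dots,\xi_t$ and the seed. By Lemma 1, every term on the right has non-negative expectation. Hence $\operatorname{val}(z)\ge\operatorname{val}(y)$, and (2) completes the proof. ∎

## Appendix C. Proof of Theorem 1

**Parameters.** The definitions give $\epsilon^2\le s_1\le\epsilon$, $s_K=1$ and $p\ge1/\epsilon$. Put $n=JT$ and
$$\delta=\frac\epsilon{4nKB},\qquad M=\Big\lceil\frac{p(D+1)}{\epsilon^2\delta}\Big\rceil,\qquad S=\Big\lceil\frac{(M+1)^2(D+1)^2}{\delta^2}\Big\rceil.$$
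By Proposition 1, $2nK\delta\le\epsilon L^*$.

For every entry, $\sum_ia_{ie}\beta_i\le D+1$. So $c_e(x;s_k)$ lies in $[0,D+1]$ and changes by at most $\delta$ when $x_e$ changes by at most $1/M$. It is also non-decreasing in every coordinate of $x$.

Define the potential
$$P_s(x)=\sum_i\beta_i\,b_is\,\Phi\Big(\frac{A_ix}{b_is}\Big),\qquad \Phi(\zeta)=\int_0^\zeta\min\{u,1\}^p\,du.$$
Direct calculation gives
$$\frac{\partial P_s}{\partial x_e}=c_e(x;s),\qquad -\frac{\partial P_s}{\partial s}=\frac p{p+1}\sum_i\beta_ib_i\min\Big\{\frac{A_ix}{b_is},1\Big\}^{p+1},\qquad P_1\ge\operatorname{Pen}.\tag{3}$$

**Sampling.** Fix a pass $k$ and an entry $e$. Let $\mathcal H$ contain everything observed or drawn before the samples for this pass and entry. Let $\mathcal H^+$ also contain those samples.

Passes below $k$ never use the output of pass $k$ or of higher passes. So, given $\mathcal H$, the actual pair $(\beta,x^{k-1})$ and its $S$ simulated copies are independent and identically distributed. Define
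$$\bar c_e(y)=\mathbb E\big[c_e\big((x^k_{<e},y,x^{k-1}_{>e});s_k\big)\,\big|\,\mathcal H\big].$$
Conditioning on $\mathcal H^+$ gives the same function. Let $\operatorname{err}_e$ be the maximum of $|\hat c_e-\bar c_e|$ over the grid. Bounding the maximum by a sum,
$$\mathbb E\operatorname{err}_e\le(M+1)(D+1)/\sqrt S\le\delta.$$

**Each pass pays for its increase in potential.** At every grid point in $[x^{k-1}_e,x^k_e)$ we have $\hat c_e<r_e$. Hence $\bar c_e\le r_e+\operatorname{err}_e+\delta$ throughout this interval.

The endpoints of the interval are $\mathcal H^+$-measurable, and its length is at most one. By (3), the expected increase of $P_{s_k}$ when entry $e$ is raised equals
$$\mathbb E\int_{x_e^{k-1}}^{x_e^k}\bar c_e(y)\,dy\le\mathbb E\big[r_e(x^k_e-x^{k-1}_e)\big]+2\delta.$$
Summing over the entries in order,
$$\mathbb E\big[P_{s_k}(x^k)-P_{s_k}(x^{k-1})\big]\le\operatorname{val}(x^k)-\operatorname{val}(x^{k-1})+2n\delta.\tag{4}$$

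**The prices after each pass bound the optimum.** Put
$$\zeta_i=\min\Big\{\frac{A_ix^k}{b_is_k},1\Big\},\qquad \Omega_k=\mathbb E\sum_i\beta_ib_i\,\zeta_i^{p+1}.$$
Raising later entries can only raise the price of $e$. By the stopping rule,
$$r_e\le\bar c_e(x_e^k)+\operatorname{err}_e\le\mathbb E\big[c_e(x^k;s_k)\mid\mathcal H^+\big]+\operatorname{err}_e.$$

Let $x^*$ be any feasible plan. Averaging over its seed preserves feasibility and value, so we may take $x^*$ to depend on $\xi$ alone. Then $x_e^*\in[0,1]$ is $\mathcal H^+$-measurable. Multiply the last display by $x_e^*$, take expectations and sum over $e$:
$$\operatorname{val}(x^*)\le\mathbb E\sum_i\beta_i\,\zeta_i^p\,A_ix^*+n\delta.$$

Treating $\zeta_i\ge1-\epsilon$ and $\zeta_i<1-\epsilon$ separately,
$$\zeta_i^p\le\frac{\zeta_i^{p+1}}{1-\epsilon}+(1-\epsilon)^p\le\frac{\zeta_i^{p+1}}{1-\epsilon}+\frac{\epsilon^2}{2D}.$$
Use $A_ix^*\le b_i$ for the first term and Proposition 2(b) for the second. This gives $\operatorname{val}(x^*)\le\Omega_k/(1-\epsilon)+2\epsilon L^*$. Taking the supremum over $x^*$,
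$$\Omega_k\ge(1-3\epsilon)L^*\qquad(1\le k\le K).\tag{5}$$

**Summing over the passes.** We have $(s_k/s_{k+1})^{p+1}\ge1-\epsilon$ and $p/(p+1)\ge1-\epsilon$. Integrating the second identity in (3) over $[s_k,s_{k+1}]$ gives
$$\mathbb E\big[P_{s_k}(x^k)-P_{s_{k+1}}(x^k)\big]\ge(1-\epsilon)^2(s_{k+1}-s_k)\,\Omega_k.$$
Now sum (4) over $k$, and use (5) and $s_K-s_1\ge1-\epsilon$:
$$\begin{aligned}\operatorname{val}(x^K)+2nK\delta&\ge\mathbb E P_1(x^K)+\sum_{k<K}\mathbb E\big[P_{s_k}(x^k)-P_{s_{k+1}}(x^k)\big]\\&\ge\mathbb E\operatorname{Pen}(x^K)+(1-\epsilon)^3(1-3\epsilon)L^*.\end{aligned}$$
Thus $\operatorname{val}(x^K)-\mathbb E\operatorname{Pen}(x^K)\ge(1-7\epsilon)L^*$. Propositions 2(a) and 1 give the stated guarantees.

**Running time.** Let $C_k$ bound the cost of running passes $1,\dots,k$ along one path. Then $C_0=0$ and
$$C_k\le(nS+1)\,C_{k-1}+\operatorname{poly}(n,M,S,p).$$
Hence $C_K=(JTBD/\epsilon)^{O(K)}$. ∎

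## Appendix D. Proof of Theorem 2

By Theorem 1, it suffices to show that $V^\pi\ge\gamma\operatorname{val}(z)$ whenever $\gamma>0$.

Let $\mathcal G$ be generated by $\xi$ and the seed of $z$. Given $\mathcal G$, the variables $\tau_1,\dots,\tau_J,\sigma_1,\dots,\sigma_J$ are independent, and $\mathbb P(\tau_j=t\mid\mathcal G)=(1-\eta)z_{jt}$. If every request started at once, the expected reward would be $(1-\eta)\operatorname{val}(z)$.

**Part (a).** Use the loss rule. Fix $j$ and $t$, and let $Y$ count the jobs $i\ne j$ with $\tau_i\le t<\tau_i+\sigma_i$. A request by $j$ in slot $t$ is accepted whenever $Y<N$.

Given $\mathcal G$, the variable $Y$ is independent of $(\tau_j,\sigma_j)$. It is a sum of independent indicators, with mean at most $(1-\eta)N$ by (1). Markov's and Chernoff's inequalities give
$$\mathbb P(Y\ge N\mid\mathcal G)\le\min\{1-\eta,\ e^{-\eta^2N/2}\}.$$
The choice $\eta=1/2$ yields $1/4$. The choice $\eta=\sqrt{(\ln N)/N}$ yields the other bound.

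**Part (b).** Use the loss rule with $\eta=0$. The decisions in slot $t$ do not depend on the future of the environment. So the expected reward equals the expected sum of the indices of the started jobs.

Condition on $\mathcal G$ and fix $\theta>0$. Let $Y$ count the requests in slot $t$ with index above $\theta$, and let $\mu\le N$ be its mean. Exactly $\min\{Y,N\}$ of these requests start.

An indicator is smaller in convex order than a Poisson variable with the same mean, and this order is preserved by independent sums. Also, $\mu\mapsto\mathbb E\min\{\mathrm{Poi}(\mu),N\}$ is concave and vanishes at zero. Hence
$$\mathbb E\min\{Y,N\}\ge\frac\mu N\,\mathbb E\min\{\mathrm{Poi}(N),N\}=\mu\Big(1-\frac{N^Ne^{-N}}{N!}\Big).$$
Integrate over $\theta$ and sum over $t$. The final inequality in (b) is Stirling's bound.

**Part (c).** Use the queue rule with $\eta=\kappa/\sqrt{Nw}$. Since $\gamma>0$, we have $\eta<1$. Let $d_j$ be the number of slots for which job $j$ waits after its request. Sums over jobs below include only those that request service.

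**Lemma 2.** *If service times are at most $\kappa$, the queue rule satisfies*
$$\mathbb E\sum_jd_j\,r_j(\tau_j)\le\Big(\frac{\kappa^2}{2\eta N}+2\kappa(\kappa-1)\Big)(1-\eta)\operatorname{val}(z).$$

*Proof.* Condition on $\mathcal G$ and fix $\theta>0$. Call a request *high* if $r_j(\tau_j)>\theta$. Let $\mu$ be the expected number of high requests. Let $I_t$ be the total service time of the high requests made in slot $t$, and put $Y_t=I_t-\mathbb EI_t$. Define
$$W_t=(W_{t-1}+Y_t-\eta N)^+,$$
with $W_t=I_t=0$ for $t\le0$.

We first show that $\mathbb E[W_{t-1}Y_t]\le0$. Let $W^{-j}_{t-1}$ be computed with job $j$'s work deleted from every $I_u$, keeping the constants $\mathbb EI_u$. It is independent of $(\tau_j,\sigma_j)$. It is at most $W_{t-1}$, with equality when $\tau_j=t$. So job $j$'s contribution to $I_t$ has non-positive covariance with $W_{t-1}$. Summing over $j$ proves the claim.

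The recursion implies $2\eta NW_t\le(W_{t-1}+Y_t)^2-W_t^2$. Independence across jobs gives $\sum_t\mathbb EY_t^2\le\kappa^2\mu$. Taking expectations and telescoping,
$$\sum_t\mathbb EW_t\le\frac{\kappa^2\mu}{2\eta N}.\tag{6}$$

Work requested in slots $s,\dots,t'$ would, if started at once, fall within slots $s,\dots,t'+\kappa-1$. By (1), its mean is at most $(1-\eta)N(t'-s+\kappa)$. Since $W_{t'}\ge\sum_{u=s}^{t'}(Y_u-\eta N)$, we obtain
$$\sum_{u=s}^{t'}I_u\le W_{t'}+N(t'-s+\kappa).\tag{7}$$

Let $Q_t$ count the high requests still waiting after the starts in slot $t$. Suppose $Q_t>0$, and let $s,\dots,t$ be the longest run of slots ending at $t$ in which $Q$ is positive. During this run all servers are busy, and every job that starts is a high request made during the run. Jobs started earlier use at most $N(\kappa-1)$ of the run's server-slots. Therefore
$$Q_t\le\sum_{u=s}^tI_u-N(t-s+1)+N(\kappa-1).$$

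Put $t'=t-2(\kappa-1)$. If $t'\ge s$, then (7) gives
$$Q_t\le W_{t'}+\sum_{u=t'+1}^tI_u.$$
The same bound holds if $t'<s$, because $Q_t\le\sum_{u=s}^tI_u$. It is trivial if $Q_t=0$.

The total wait of the high requests is $\sum_tQ_t$. By (6) and $\sum_t\mathbb EI_t\le\kappa\mu$, its mean is at most $\kappa^2\mu/(2\eta N)+2\kappa(\kappa-1)\mu$. Integrate over $\theta$ and remove the conditioning. ∎

It remains to convert waiting into lost reward. Suppose first that $w\ge2\kappa$. Softness gives $r_j(\tau_j)\ge(1-1/w)^\kappa v_j(\tau_j)\ge v_j(\tau_j)/2$. The reward lost by waiting is then
$$v_j(\tau_j+\sigma_j)-v_j(\tau_j+d_j+\sigma_j)\le\frac{d_j}w\,v_j(\tau_j)\le\frac2w\,d_j\,r_j(\tau_j).$$

If $w<2\kappa$, then $\gamma>0$ forces $\kappa=1$, and so $w<2$. Whether $d_j\ge1$ is decided in slot $\tau_j$. The expected loss on job $j$ is therefore at most
$$\mathbb E\big[\mathbf 1\{d_j\ge1\}\,r_j(\tau_j)\big]\le\frac2w\,\mathbb E\big[d_j\,r_j(\tau_j)\big].$$

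In both cases, Lemma 2 yields
$$V^\pi\ge(1-\eta)\Big(1-\frac{\kappa^2}{\eta Nw}-\frac{4\kappa(\kappa-1)}w\Big)\operatorname{val}(z)\ge\gamma\operatorname{val}(z).\qquad∎$$

## Appendix E. Proof of Theorem 3

We use two published results.

**Gap three-dimensional matching** (Petrank 1994). An instance has three disjoint classes of $q$ elements each, and $m$ triples. Each triple contains one element of each class, and each element lies in at most three triples. There is a constant $\delta_0\in(0,1)$ for which it is NP-hard to distinguish the following cases.

- *Yes:* there are $q$ disjoint triples.
- *No:* every set of disjoint triples has size at most $(1-\delta_0)q$.

**Khinchin's inequality** (Szarek 1976). For independent uniform signs $\chi_i$ and real numbers $y_i$,
$$\mathbb E\Big|\sum_i\chi_iy_i\Big|\ge\Big(\tfrac12\sum_iy_i^2\Big)^{1/2}.$$

**Construction.** We may assume $q\le m\le3q$. By taking disjoint copies, we may also assume $q\ge4w$.

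Take $N$ disjoint copies of this instance, so that each class has $Nq$ elements. Its $J=Nm$ triples are the jobs. All are present at time 1 and have unit service time.

Nothing is observed in the first $m-q$ slots, which we call *quiet*. The environment then chooses one of the three classes uniformly and orders its elements uniformly at random. The next $q$ slots are *rounds* $1,\dots,q$. At the start of each round, the next $N$ elements are revealed.

A job is *hit* when one of its elements is revealed. Each job $j$ is hit exactly once, in some slot $H_j\le m$. Set
$$v_j(t)=(1-1/w)^{(t-1-H_j)^+},$$
with $0^0=1$. A job earns $1$ if it starts by slot $H_j$, and $(1-1/w)^d$ if it starts $d$ slots later.

These values are determined by the history, non-increasing and $w$-soft. The environment and the indices are easy to simulate. Assumptions (A2) and (A3) hold with $B=D=1$ and $T=m+\lceil w\ln(J/\epsilon)\rceil$.

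**Yes instances.** In the quiet slots, serve the $N(m-q)$ jobs outside a perfect matching. Each round then hits exactly $N$ unserved jobs, which start at once. Hence $V^*=J$.

**No instances.** It suffices to consider deterministic policies. We may also assume that all servers are used in the quiet slots. Indeed, moving a job into an unused quiet position gives it the maximum reward and affects no other job.

*Step 1: some class has many uncovered elements.* Exactly $Nq$ jobs remain after the quiet slots. Let $f_a$ count the elements of class $a$ that lie in none of them. The other $Nq-f_a$ elements of the class have $Nq$ incidences in total. So deleting $f_a$ jobs removes all overlaps in class $a$.

Deleting at most $f_1+f_2+f_3$ jobs therefore leaves disjoint triples, which implies $f_1+f_2+f_3\ge\delta_0Nq$. Some class has $f_a\ge\delta_0Nq/3$. It is chosen with probability $1/3$, and we condition on this event.

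*Step 2: backlog implies loss.* Let $\mathcal L$ be $J$ minus the total reward. Let $Q_\ell$ count the jobs that have been hit but not started by the end of round $\ell$, with $Q_0=0$. Let $Q'_\ell$ count those among them that were hit in rounds $\ell-w+1,\dots,\ell$.

A job that starts $d$ slots after being hit, with $d=\infty$ if it never starts, loses at least $1-e^{-d/w}\ge\min\{d,w\}/(2w)$. It is counted by $Q'$ in at most $\min\{d,w\}$ rounds. It is counted by $Q$ in at most $\min\{d,q\}\le(q/w)\min\{d,w\}$ rounds. Hence
$$\sum_{\ell=1}^qQ'_\ell\le2w\mathcal L,\qquad\sum_{\ell=1}^qQ_\ell\le2q\mathcal L.\tag{8}$$

*Step 3: every window creates backlog.* Put $\nu=Nw$. We claim that for $0\le\ell\le\delta_0q/6$, conditionally on the history through round $\ell$,
$$\mathbb E\,Q'_{\ell+w}\ge\frac{\delta_0\sqrt\nu}{68}-\frac{wQ_\ell}q.\tag{9}$$
The right side is negative if $Q_\ell>Nq/8$, so assume $Q_\ell\le Nq/8$.

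Give each of the $N(q-\ell)$ unrevealed elements of the class a weight, namely the number of unstarted jobs that contain it. Weights lie in $\{0,1,2,3\}$. At most $N(m-q+\ell)$ jobs have started, so the total weight is at least $N(q-\ell)-Q_\ell$.

Since $q-\ell\ge q/2$, the average weight is at least $3/4$. So at least a quarter of the unrevealed elements have positive weight. By Step 1, at least $\delta_0Nq/3-N\ell\ge\delta_0Nq/6$ of them have weight zero, which is a fraction at least $\delta_0/6$.

Let $Y_1,\dots,Y_\nu,Y'_1,\dots,Y'_\nu$ be the weights of the next $2\nu$ elements in the random order. These exist because $q-\ell\ge2w$. Put $C=\sum_iY_i$ and $C'=\sum_iY'_i$.

The next $w$ rounds hit $C$ of the jobs that are now unstarted, and those rounds can start at most $\nu$ jobs. Whatever the policy does,
$$Q'_{\ell+w}\ge(C-\nu)^+.$$

Exchanging any $Y_i$ with $Y'_i$ preserves the joint distribution. Let $Z\le\nu$ count the indices with $Y_i\ne Y'_i$. Then $\mathbb EZ\ge2\cdot\frac{\delta_0}6\cdot\frac14\cdot\nu=\delta_0\nu/12$. By Khinchin's inequality,
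$$2\,\mathbb E|C-\nu|\ge\mathbb E|C-C'|\ge\frac{\mathbb E\sqrt Z}{\sqrt2}\ge\frac{\mathbb EZ}{\sqrt{2\nu}}\ge\frac{\delta_0\sqrt\nu}{17}.$$
The bound on the total weight gives
$$\mathbb EC-\nu\ge-\frac{wQ_\ell}{q-\ell}\ge-\frac{2wQ_\ell}q.$$
Since $2(C-\nu)^+=|C-\nu|+(C-\nu)$, inequality (9) follows.

*Step 4: summing.* There are at least $\delta_0q/6$ admissible values of $\ell$, and each has $\ell+w\le q$. Take expectations in (9), sum over $\ell$, and apply (8):
$$2w\,\mathbb E\mathcal L\ge\frac{\delta_0^2\,q\sqrt{Nw}}{408}-2w\,\mathbb E\mathcal L.$$
Thus $\mathbb E\mathcal L\ge\delta_0^2Nq/(1632\sqrt{Nw})$. Removing the conditioning of Step 1 costs a factor of 3, and $J\le3Nq$. Therefore
$$V^*\le\Big(1-\frac{\delta_0^2}{15000\sqrt{Nw}}\Big)J.$$
This proves the gap with $c=\delta_0^2/30000$.

Finally, suppose that a randomized polynomial-time policy guaranteed a fraction $1-c/\sqrt{Nw}$ of the optimum. Its expected reward would be at least $(1-c/\sqrt{Nw})J$ on Yes instances and at most $(1-2c/\sqrt{Nw})J$ on No instances. The reward of one run lies in $[0,J]$, so $O(Nw/c^2)$ simulated runs would distinguish the two cases with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
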